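# Zero Overlap in Basins of Attraction Under Different Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golman and Page showed that best response dynamics and replicator dynamics can select the same equilibrium from an arbitrarily small fraction of initial states. We ask whether that fraction can be exactly zero in a single game in which both rules converge and equilibria are isolated. It can. We construct symmetric games with eleven actions, one of them an outside option. From almost every initial state, replicator dynamics converges to a linearly stable mixed equilibrium, while every solution of best response dynamics converges to the outside option. Fictitious play selects the outside option from every initial state. These properties survive all small changes in the payoffs from mutual participation. We also derive necessary conditions. If replicator dynamics converges almost everywhere and the overlap is zero, then no equilibrium is asymptotically stable under best response dynamics, and every equilibrium that is linearly stable under replicator dynamics uses at least four actions.

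KEYWORDS: Basins of attraction, best response dynamics, equilibrium selection, fictitious play, outside option, replicator dynamics.

JEL classification code: C73

## 1 Background

A game with several equilibria yields a prediction only after we say how its players learn. Golman and Page (2010) showed how much can depend on that choice. In their family of three-by-three games, best response dynamics and replicator dynamics agree on a set of initial states whose measure vanishes as some payoffs diverge. Golman (2011) extended the comparison to mixtures of rules. Castro (2016) gave a further family with vanishing overlap at a pure equilibrium, along with conditions that prevent it.

The vanishing overlap in this literature is a limit. Each of Golman and Page's games has strict equilibria, and near a strict equilibrium the two rules agree. This leaves a question that, to our knowledge, has not been raised. Must two convergent learning rules agree *somewhere*? We insist on convergence and on isolated equilibria, since otherwise the rules could differ merely by cycling or by stopping at different points of a continuum.

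There is good reason to expect some agreement. Hofbauer, Sorin and Viossat (2009), following Gaunersdorfer and Hofbauer (1995), proved that time averages of interior replicator trajectories asymptotically follow best response dynamics. An equilibrium that is a global attractor for best response dynamics therefore attracts all of those averages. Viossat (2014) constructed games in which both rules eliminate all equilibrium actions from almost every state, but there neither rule converges, and the two fail in the same way.

We show that the rules need not agree anywhere outside a null set. In our games, each rule has an equilibrium that attracts almost every state, and the two equilibria have no action in common. In particular, "global" cannot be weakened to "almost global" in the theorem just quoted. The games have an outside option: if either player declines to participate, both receive zero, much as with the loners of Hauert et al. (2002). The result holds for an open set of the remaining one hundred payoffs.

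The outside option is not a strict equilibrium, and some such instability is unavoidable. We prove that if replicator dynamics converges almost everywhere, any equilibrium that is asymptotically stable under best response dynamics creates positive overlap.

Section 2 defines the rules and illustrates how they separate. Section 3 contains the construction and the necessary conditions. Section 4 treats fictitious play and games in which the outside option is strict. Section 5 discusses what remains open.

## 2 The Learning Rules

A single population plays a symmetric game with payoff matrix $A$. The state $x$ lies in the simplex, payoffs are $\pi=Ax$, and $e_i$ denotes pure action $i$. By an equilibrium we mean a symmetric Nash equilibrium. Replicator dynamics and best response dynamics are
$$\dot x_i=x_i(\pi_i-x\cdot\pi),\qquad \dot x\in \mathrm{BR}(x)-x,$$
where $\mathrm{BR}(x)$ is the set of mixed best responses to $x$. Adding a constant to a column of $A$ changes neither rule. A rest point of replicator dynamics is *linearly stable* if all its eigenvalues in the simplex have negative real part.

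Solutions of best response dynamics are absolutely continuous and need not be unique. We often write them in *cumulative form*. With $X=e^tx$ and time $s=e^t-1$, the rule becomes $dX/ds\in\mathrm{BR}(X)$. The state is $X/|X|$, where $|X|=\sum_iX_i$. An action is *played* when it has positive weight in $dX/ds$.

**Definition** The *overlap* of a game is the normalized Lebesgue measure of the set of initial states from which replicator dynamics and at least one solution of best response dynamics converge to the same point.

Zero overlap thus means that no way of breaking ties reconciles the rules. Given a matrix $B$, the *optional game* adds an action $0$:
$$A(B)=\begin{pmatrix}0&0\\0&B\end{pmatrix}.$$

### 2.1 An Example

Suppose for the moment that the population consists of two groups of fixed and equal size, each with two actions. This is a game with self-interaction of the kind studied by Schuster et al. (1981). Let $\sigma_\nu\in[-1,1]$ be the share of the first action in group $\nu$ minus the share of the second. Let the payoff advantage of the first action be $-2(a\sigma_1+12\sigma_2)$ in group 1 and $2(\sigma_1+3\sigma_2)$ in group 2, where $a=3+\eta$ and $\eta>0$ is small.

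With $\sigma_\nu=\tanh\theta_\nu$, replicator dynamics reads
$$\theta_1'=-a\sigma_1-12\sigma_2,\qquad \theta_2'=\sigma_1+3\sigma_2. \tag{1}$$
At the origin the trace is $-\eta$ and the determinant is $3-3\eta$, so the origin is a sink. The members of group 2 are *conformists*, but the *balancers* of group 1 react strongly enough to hold them in check.

Best response dynamics ignores the strength of incentives. All revising conformists choose the same action, and their effect on their own incentives, $\pm3$, outweighs anything the balancers can do, $\pm1$. Once the conformists lean one way, they never come back.

This difference is only local, since replicator dynamics also loses its balance if it starts far from the origin. Our construction adds *sentries*, who detect a loss of balance, and a *clock*, which then runs a long repair phase. Replicator dynamics needs only one complete repair. Best responders never see one, because they leave for the outside option first.

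## 3 Results

**Theorem 1** *There is a nonempty open set of $10\times10$ matrices $\tilde B$ for which the optional game $A(\tilde B)$ has finitely many equilibria, including $e_0$ and a mixed equilibrium $p$ with $p_0=0$, such that:*

*(a) $p$ is linearly stable, and replicator dynamics converges to $p$ from almost every initial state;*

*(b) from almost every initial state, every solution of best response dynamics converges to $e_0$.*

*In particular, these games have zero overlap.*

We first build a *core game* with ten actions in four groups: balancers $\{1,2\}$, conformists $\{3,4\}$, sentries $\{5,6,7\}$, and the clock $\{8,9,10\}$. Let $m_1,\dots,m_4$ be the masses of the groups, and put $d_1=x_1-x_2$ and $d_2=x_3-x_4$. Define the matrix $B_*$ by the following linear payoffs, where the upper sign goes with the first action listed:
$$\begin{aligned}
\pi_1,\pi_2&=-N(m_1-20x_{10})\mp(ad_1+12d_2),\\
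\pi_3,\pi_4&=-Nm_2\pm(d_1+3d_2),\\
\pi_5,\pi_6&=-Nm_3-|x|\pm10d_1,\\
\pi_7&=-Nm_3,\\
\pi_8&=-Nm_4-x_9+2\varepsilon x_{10},\\
\pi_9&=-Nm_4-x_{10}+\varepsilon(2x_5+2x_6-m_4),\\
\pi_{10}&=-Nm_4-x_8+2\varepsilon x_9.
\end{aligned} \tag{2}$$
The congestion terms, those containing $N$, fix the sizes of the groups. Actions 5 and 6 are alarms. The clock rests at action 8. An alarm advances it to 9, after which it must pass through the repair action 10 before resting again. The repair works by enlarging the group of balancers.

The core game $B$ is any matrix whose entries are within $\delta$ of those of $B_*$. We choose constants in the following order, each subject to further requirements stated below:

1. small absolute constants $\varepsilon\le1/100$ and $\eta\le1/3$, with $a=3+\eta$;
2. a small radius $\rho\le8$ and a small tolerance $\zeta\le\varepsilon/10$;
3. a large $N\ge2000$ and a small $\delta\le\varepsilon/100$.

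Apart from congestion, each entry of $B$ has modulus at most 13.

**Proposition 1** *The core game has a linearly stable equilibrium $p$, with support $\{1,2,3,4,7,8\}$ and $p_8>1/5$, that attracts almost every trajectory of replicator dynamics.*

The proof takes five lemmas. Along an interior trajectory, set
$$\theta_1=\tfrac12\log\frac{x_1}{x_2},\quad \theta_2=\tfrac12\log\frac{x_3}{x_4},\quad \sigma_\nu=\tanh\theta_\nu,\quad h_j=\log\frac{x_j}{x_7}\ \ (j=5,6),$$
$$y_\nu=\frac{m_\nu}{m_4}\ \ (\nu\le3),\quad z=\frac{(x_8,x_9,x_{10})}{m_4},\quad g=1+20z_3,\quad \iota=\frac{2(x_5+x_6)}{m_3}-1.$$
We write $|\theta|$ for the maximum norm. In these lemmas a prime denotes the derivative in the time $\tau=\int m_4\,dt$. A statement holds at *late* times if it holds beyond a threshold that may depend on the trajectory.

**Lemma 1** *If $N$ is large and $\delta$ is small, then $\tau\to\infty$. At late times, $y=(g,1,1)+O(1/N)$ with an absolute implied constant, and*
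$$\theta_1'=-ag\sigma_1-12\sigma_2+r,\qquad \theta_2'=g\sigma_1+3\sigma_2+r, \tag{3}$$
$$h_5',h_6'=\pm10g\sigma_1-g-3+r, \tag{4}$$
$$(\log z_i)'=f_i-z\cdot f+r,\qquad f=(-z_2+2\varepsilon z_3,\ -z_3+\varepsilon\iota,\ -z_1+2\varepsilon z_2). \tag{5}$$
*Each occurrence of $r$ is a term of modulus at most $\zeta$. Moreover, $h_5,h_6\le-2\tau$ at every late time at which $|\theta|\le9$.*

**Proof** Let $\bar y=(g,1,1)$. Then $(\log y_\nu)'$ differs from $N(\bar y_\nu-y_\nu)$ by at most $26(1+y_1+y_2+y_3)$. Since $g\le21$, the logarithm of the largest $y_\nu$ falls at rate at least 1 whenever that $y_\nu$ is at least 22. Hence $m_4$ is bounded away from zero, $\tau\to\infty$, and eventually all $y_\nu\le22$.

From then on, $|g'|$ is bounded by an absolute constant, so
$$(\log(y_\nu/\bar y_\nu))'=N\bar y_\nu(1-y_\nu/\bar y_\nu)+O(1).$$
This gives the estimate on $y$. Substituting it in the payoff differences within each group gives (3)–(5), with errors $O(1/N+\delta)$.

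Finally, put $\psi=\theta_1+4\theta_2$. By (3),
$$|\psi'-(1-\eta)g\sigma_1|\le5\zeta. \tag{6}$$
Thus $h_5-10\psi/(1-\eta)$ and $h_6+10\psi/(1-\eta)$ have derivatives at most $-4+76\zeta\le-3$. The last claim follows. ∎

The next lemma shows that the repair works from any starting point.

**Lemma 2** *Let $\varphi=\theta_1+a\theta_2$ and $W=\max(2|\theta_1|,|\varphi|)$. At late times, $2|\theta|\le W\le170\tau$. Almost everywhere on any late interval on which $z_3\ge1/4$,*
$$W'\le-2\tanh(W/8)+5\zeta.$$

**Proof** The first bounds follow from $a\ge3$ and (3). Suppose $z_3\ge1/4$, so that $g\ge6$.

If $2|\theta_1|\ge|\varphi|$, then $|\theta_2|\le|\theta_1|$. Hence $(2|\theta_1|)'\le-12\tanh(W/2)+2\zeta$.

If $|\varphi|\ge2|\theta_1|$, then $\theta_2$ has the sign of $\varphi$ and $|\theta_2|\ge W/8$. Since $\varphi'$ is within $5\zeta$ of $-(3-3\eta)\sigma_2$, the inequality holds in this case too. ∎

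We require $5\zeta\le\tanh(\rho/8)$. During a late repair, $W$ then falls at rate at least 1 while it exceeds 8. Within a further bounded time it reaches $[0,\rho]$, and it stays there until the repair ends.

An endless series of incomplete repairs could still prevent convergence. The clock rules this out. It is an outward cycling rock-paper-scissors game (Zeeman, 1980; Gaunersdorfer and Hofbauer, 1995) in which the gains from winning are so small that every late repair lasts much longer than all of the preceding history.

**Lemma 3** *Let $P=z_1z_2z_3$. Along every interior trajectory, either $P>9/256$ at all late times, or $z_3\to0$.*

**Proof** With indices modulo 3, equation (5) gives
$$|(\log z_i)'-(z_iz_{i-1}-z_{i+1}^2)|\le5\varepsilon, \tag{7}$$
$$(\log(z_3/z_2))'\ge\varepsilon-2z_1-2\zeta, \tag{8}$$
$$(\log(z_1/z_3))'\ge2\varepsilon-2z_2-2\zeta, \tag{9}$$
$$(\log z_2)'\le z_2+\varepsilon\iota(1-z_2)+\zeta. \tag{10}$$
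Summing (7), we find that $(\log P)'$ is within $15\varepsilon$ of $-\frac12\sum_i(z_i-z_{i+1})^2$. Since $9/256<1/27$, this last expression is at most $-3c$ on $\{P\le9/256\}$, for an absolute constant $c>0$. Take $\varepsilon\le c/8000$. If the first alternative fails, then $P\le e^{-c\tau}$ at late times. Assume this, and suppose for a contradiction that $\limsup z_3>b$ for some $b\in(0,1/4)$.

*A repair begins.* We claim that there are arbitrarily large $T$ with $z_3(T)\ge b$ and $z_1(T)\le z_2(T)$. Otherwise $z_2\le(P/b)^{1/2}$ at every late time at which $z_3\ge b$. By (9), $z_3$ then cannot remain at or above $b$ forever. By (7), it is strictly decreasing at every late time at which it equals $b$. So it eventually stays below $b$, contrary to our supposition.

*The repair is complete.* At such a large $T$, we have $z_1\le(P/b)^{1/2}\le e^{-cT/3}$. While $z_1\le\varepsilon/10$, inequality (7) gives $(\log z_1)'\le6\varepsilon$. Therefore $z_1\le\varepsilon/10$ until time
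$$T_1=\frac{cT}{20\varepsilon}\ge400T.$$
By (8), $z_2/z_3\le b^{-1}e^{-\varepsilon(\tau-T)/2}$ during this period. Hence both $z_1$ and $z_2$ are at most $\varepsilon/10$ on $[2T,T_1]$. Since $W(2T)\le340T$, Lemma 2 gives $W(T_1)\le\rho$.

*No further repair occurs.* After $T_1$, and for as long as $|\theta|\le9$, Lemma 1 gives $\iota\le-1/2$. Then (10) keeps $z_2\le\varepsilon/10$, and (9) gives $(\log(z_1/z_3))'\ge\varepsilon$. So there is a first time $T_2>T_1$ at which $z_3=1/4$, and $W\le\rho$ up to that time. Afterwards, for as long as $|\theta|\le9$,
$$z_3\le z_3/z_1\le e^{-\varepsilon(\tau-T_2)}.$$
The origin is a hyperbolic sink of (1). Hence there are a Euclidean norm and positive constants $r_0,\alpha,C$, depending only on $\eta$, such that $\|\theta\|\le r_0$ implies $|\theta|\le9$ and
$$\|\theta\|'\le(Cz_3-\alpha)\|\theta\|+C\zeta.$$
Gronwall's inequality bounds $\|\theta\|$ after $T_2$ by $e^{C/\varepsilon}(\|\theta(T_2)\|+C\zeta/\alpha)$. We choose $\rho$ and $\zeta$ so that this is less than $r_0$. These estimates then hold forever, and $z_3\to0$, a contradiction. ∎

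**Lemma 4** *Along every interior trajectory, $|\theta|\le9$ at late times, and $x_5,x_6\to0$.*

**Proof** By Lemma 1, it suffices to bound $\theta$. If $P>9/256$, then $z_3>1/4$, so Lemma 2 handles the first alternative of Lemma 3. Suppose instead that $z_3\to0$, and consider times at which $g\le1.1$. We show that if the bound fails, then $|\theta_1|\to\infty$.

If $|\theta_2|\ge1$ at some late time, then (3) gives $|\theta_2|'>1$ from then on. The term $12\sigma_2$ dominates the equation for $\theta_1$, and $|\theta_1|\to\infty$.

Otherwise $|\theta_2|<1$ at all late times. If $|\theta_1|>9$ at some late time, then $|\psi|>5$. While $|\psi|\ge5$, the variable $\theta_1$ has the sign of $\psi$ and modulus at least 1, so (6) gives $|\psi|'\ge0.4$. Again $|\theta_1|\to\infty$.

By (4), one of $h_5,h_6$ now tends to $+\infty$, so $\iota\to1$. By (5),
$$(\log(z_2/z_1))'\ge\varepsilon\iota-2z_3-2\zeta\ge\varepsilon/2$$
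at late times. Thus $z_1\to0$ and $z_2\to1$. But then (8) gives $z_3/z_2\to\infty$, a contradiction. ∎

It remains to identify the possible limit sets. We begin with the example.

**Lemma 5** *For small $\eta>0$, system (1) has at most one periodic orbit in $\{|\theta|\le9\}$. Any such orbit is hyperbolic and repelling. Every other forward orbit contained in this square converges to the origin.*

**Proof** Let $F$ be the vector field in (1), and let $H=\log\cosh\theta_1+12\log\cosh\theta_2$. Direct calculation gives
$$e^{-H/2}\operatorname{div}(e^{H/2}F)=\operatorname{div}F+\tfrac12H'=Q-\eta,\qquad Q=\tfrac a2\sigma_1^2+15\sigma_2^2.$$
The mean divergence along a periodic orbit is therefore $\langle Q\rangle-\eta$, where brackets denote the time average. We show that it is positive.

Suppose that, along a sequence $\eta\to0$, there are periodic orbits with $\langle Q\rangle\le\eta$. Their distances from the origin tend to zero. Rescale each by that distance. The rescaled fields converge to the linearization of (1) at $\eta=0$, which is a center. A planar periodic orbit meets a transversal only once. So along a subsequence, the rescaled orbits converge, with their parametrizations, to one circuit of an elliptical orbit of this center.

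By Green's theorem, the mean of $Q$ over the region enclosed by each periodic orbit, weighted by $e^{H/2}$, equals $\eta$. For an orbit of a linear center, the time average of a quadratic form is twice its average over the enclosed region. (A linear change of coordinates reduces this to uniform rotation on a circle.) Hence $\langle Q\rangle/\eta\to2$, a contradiction.

All periodic orbits in the square are thus hyperbolic and repelling, and they surround the only rest point. By the Poincaré–Bendixson theorem, two of them would have a non-repelling periodic orbit between them, which is impossible. The same theorem gives the last claim. ∎

**Proof of Proposition 1** We use standard properties of internally chain transitive sets (Benaïm, 1999; Hirsch, Smith and Zhao, 2001). Limit sets of bounded orbits are internally chain transitive. The property passes to factors of a flow and to Hausdorff limits under convergence of vector fields. A set with this property is connected, and if it meets the basin of a sink, it equals that sink.

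By Lemmas 1, 3 and 4, the limit set of an interior trajectory lies in the face $x_5=x_6=0$. It satisfies $y=(g,1,1)+O(1/N)$, and its $(\theta,z)$ coordinates lie in the compact set
$$K=\{|\theta|\le9\}\times\big(\{z_3=0\}\cup\{P\ge9/256\}\big).$$
First consider the *limiting system*, given by (3) and (5) with $r=0$ and $\iota=-1$. In it, $z$ evolves autonomously.

On the edge $z_3=0$, the variable $\theta$ follows (1), and $(\log(z_2/z_1))'=z_2-\varepsilon$. The clock has three rest points on this edge, all hyperbolic in the $z$-plane. The point $(1,0,0)$ is a sink, with eigenvalues $-\varepsilon$ and $-1$. The points $(1-\varepsilon,\varepsilon,0)$ and $(0,1,0)$ are saddles. By Lemma 5, an internally chain transitive set in this part of $K$ is the product of one of these points with the origin or with the repelling periodic orbit.

Now take a compact invariant set of the clock in $\{P\ge9/256\}$. Where $P$ attains its minimum on the set, $(\log P)'=0$. By (7), that point, and hence the whole set, is within $O(\sqrt\varepsilon)$ of the barycenter. At $\varepsilon=0$ the barycenter is a hyperbolic source, with eigenvalues of real part $1/6$. For small $\varepsilon$, the set is therefore a single hyperbolic source. There $g\ge6$, so the inequality of Lemma 2, with $\zeta=0$, forces $\theta=0$. The linearization in $\theta$ has trace $3-ag<0$ and determinant $g(12-3a)>0$.

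The internally chain transitive subsets of $K$ are thus finitely many hyperbolic rest points and periodic orbits. All have an unstable direction, except for the sink $\theta=0$, $z=(1,0,0)$.

We now return to the game. On the face $x_5=x_6=0$, the equations form a smooth singularly perturbed system, which extends slightly beyond the simplex. The fast variable is $y$, and the critical manifold $y=(g,1,1)$ has normal eigenvalues $-g,-1,-1$.

By Fenichel's theorem (Fenichel, 1979; Jones, 1995), a compact piece of a normally attracting critical manifold perturbs to a locally invariant $C^1$ graph. This graph contains every complete orbit that stays in a fixed neighborhood of the piece, and the field on it converges in $C^1$ to the reduced field. We apply the theorem over a neighborhood of $K$, treating the entries of $B-B_*$ as constant slow variables. Our limit sets lie on the graph, and the field on the graph tends to the limiting system as $N\to\infty$ and $\delta\to0$.

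For large $N$ and small $\delta$, each limit set consequently lies in an isolating neighborhood of one of the hyperbolic orbits listed above. It is therefore the continuation of that orbit. By the center-stable manifold theorem (Shub, 1987), the states that converge to a rest point or periodic orbit with an unstable direction form a null set.

Almost every trajectory thus converges to the continuation $p$ of the sink. It has $z=(1,0,0)$, because that condition defines an invariant subspace. It has $y$ close to $(1,1,1)$, so $p_8>1/5$. Its slow and fast eigenvalues have negative real part, and by (4) so do its two alarm eigenvalues. Hence $p$ is linearly stable, and in particular an equilibrium. ∎

We turn to best response dynamics in the core game, in cumulative form $Y'\in\mathrm{BR}(Y)$. Primes now refer to the time $s$, and masses and payoffs are evaluated at $Y$. Define
$$\ell(Y)=Y_8-\frac{|Y|}{10}-\frac2\varepsilon(Y_5+Y_6+Y_9+Y_{10}),\qquad \mathcal R=\{Y\ge0:\ell(Y)>0\}.$$
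Note that $\ell(p)>1/10$. On $\mathcal R$, formula (2) shows that $\pi_8$ exceeds both $\pi_9$ and $\pi_{10}$ by at least $(\varepsilon/10-2\delta)|Y|>0$. So actions 9 and 10 are never played there. Also, $Y_5+Y_6<\varepsilon|Y|/2$ on $\mathcal R$.

**Proposition 2** *If $B$ is invertible, the initial points of cumulative best response paths that remain in $\mathcal R$ forever lie in a countable union of hyperplanes through the origin.*

**Proof** Consider such a path. Let $V_\nu$ be the highest payoff in group $\nu$, and call the group *active* if it contains a best response. Since action 10 is not played, $|V_\nu'+Nm_\nu'|\le13$ almost everywhere.

Some active group is played at rate at least $1/4$. So an inactive group gains on the highest payoff at rate at least $N/4-26>0$. Every group therefore becomes active in finite time and remains active. Active groups have equal $V_\nu'$ almost everywhere, so their rates $m_\nu'$ differ by at most $26/N$ and are all at least $1/5$.

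Let $S$ be the time at which the conformists become active. Put $D_1=(\pi_1-\pi_2)/2$ and $D_2=(\pi_3-\pi_4)/2$.

*The conformists must be indifferent at time $S$.* Suppose $D_2(S)>0$; the negative case is the same with signs reversed. While $D_2>0$, the conformists play only action 3, and
$$D_2'\ge3m_2'-m_1'-\delta>0.$$
So they play action 3 forever. Then $D_1'\le am_1'-12m_2'+\delta\le-1$, and eventually the balancers play only action 2, with $d_1'\le-1/5$. From then on,
$$(\pi_6-\pi_7)'\ge1-2\delta,\qquad(\pi_5-\pi_7)'\le-3+2\delta.$$
Eventually action 6 is played at rate at least $1/5$, and the path leaves $\mathcal R$. Hence $D_2(S)=0$.

*The path has finitely many linear pieces before $S$.* On $[0,S)$ we have $|D_1'+ad_1'|\le\delta$. Once the balancers are active, $|D_1|$ therefore decreases whenever it is positive, and if it reaches zero it stays there. Split $[0,S)$ into finitely many intervals on which the active groups and the best responses among the balancers are fixed.

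On each interval, either $|d_1'|\le\delta/3$, or $d_1'$ has constant sign and modulus at least $1/5$. In both cases $\pi_5-\pi_7$ and $\pi_6-\pi_7$ are strictly monotone. Their sum is negative, so actions 5 and 6 are never both best responses. Subdividing at the zeros of these two differences, we obtain finitely many open intervals on which the set $J$ of pure best responses is constant. Each $J$ contains no conformist, at most one sentry, and no clock action other than 8.

The velocity on such an interval is supported in $J$ and equalizes the payoffs in $J$. It is determined by $J$. Indeed, if $\xi\ne0$ is supported in $J$ and its entries sum to zero, then, evaluating masses at $\xi$,
$$\xi\cdot B_*\xi\le-N(m_1^2+m_3^2+m_4^2)-3d_1^2+10|d_1m_3|\le-\sum_i\xi_i^2.$$
So $\xi\cdot B\xi<0$, and $\xi$ cannot be the difference of two equalizing velocities.

*Indifference is a linear condition.* Groups never become inactive, and a tie between the balancers persists. A linear piece can therefore end only when an action outside $J$ catches up. For the last piece we may take this action to be 3, since $D_2(S)=0$.

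Record the finite list of sets $J$ and of actions that catch up. Given this list, the length of each piece is a payoff gap divided by a fixed positive speed. By induction, it is a linear function of $u=BY(0)$ that does not involve $u_4$. The condition $D_2(S)=0$ is then a homogeneous linear equation in $u$ in which $u_4$ has a nonzero coefficient. This includes the case $S=0$. There are countably many lists, and $B$ is invertible. ∎

**Proof of Theorem 1** Shift the columns of $B$ to define $\tilde B$:
$$\tilde BY=BY+\big(500N\ell(Y)-22N|Y|\big)\mathbf 1. \tag{11}$$
The dynamics of the core game are unchanged. All entries of $B$ have modulus at most $21N$, so
$$p\cdot\tilde Bp>0,\qquad\text{and}\qquad\tilde BY<0\ \text{ whenever }Y\ne0\text{ and }\ell(Y)\le0. \tag{12}$$
Restrict attention to those $B$ for which $B$ and all principal submatrices of $\tilde B$ are invertible. The resulting matrices $\tilde B$ form a nonempty open set.

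Write a state of the optional game as $(1-\mu,\mu w)$, with $w$ a state of the core game. At an equilibrium with $\mu>0$, the state $w$ is an equilibrium of $\tilde B$. Invertibility allows at most one such $w$ for each support and makes its payoff nonzero, which forces $\mu=1$. So there are finitely many equilibria. They include $e_0$ and $p$.

For (a), use the time $\int\mu\,dt$, as in the block decomposition of Viossat (2014). This time tends to infinity, because $1/\mu$ has bounded derivative in $t$. In it, $w$ follows replicator dynamics in the core game, and $\log(\mu/(1-\mu))$ has derivative $w\cdot\tilde Bw$. By Proposition 1 and (12), almost every trajectory has $w\to p$ and $\mu\to1$. The additional eigenvalue at $p$ is $-p\cdot\tilde Bp<0$.

For (b), write a cumulative path as $(X_0,Y)$. The payoffs of actions $1,\dots,10$ depend only on $Y$. On the open set $\{\tilde BY<0\}$, action 0 is the unique best response, so $Y$ stops forever if it enters that set. If $Y$ is bounded, the state converges to $e_0$. If $Y$ is unbounded, it remains in $\mathcal R$ by (12). Parametrized by $|Y|-|Y(0)|$, it is then a cumulative best response path of the core game. By Proposition 2, this can happen only for a null set of initial states. ∎

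In these games, best response dynamics selects an equilibrium that is not strict, and replicator dynamics selects one that uses many actions. Our next result accounts for both features. An equilibrium $q$ is *asymptotically stable* under best response dynamics if all solutions that start sufficiently near $q$ remain near $q$ and converge to it.

**Theorem 2** *Consider any finite symmetric game with zero overlap.*

*(a) If replicator dynamics converges from almost every state, no equilibrium is asymptotically stable under best response dynamics.*

*(b) Every equilibrium that is linearly stable under replicator dynamics uses at least four actions.*

**Proof** (a) We use the logit representation of Hofbauer, Sorin and Viossat (2009). Suppose $q$ is asymptotically stable. Choose a closed ball $U$ about $q$, relative to the simplex, from which all solutions converge to $q$. By stability and compactness of the set of solutions, the convergence is uniform. Choose $L$ so that every solution from $U$ is in the ball of half the radius at time $L$.

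For large $T$, consider the open set $\Omega$ of states with $x_i(0)\propto\exp(T(Aq)_i+v_i)$ and $\max_i|v_i|<1$. Along a replicator trajectory from $\Omega$,
$$x_i(t)\propto\exp\big((T+t)(AZ(t))_i+v_i\big),\qquad Z(t)=\frac{Tq+\int_0^tx}{T+t}.$$
If there are $n$ actions, $x(t)$ earns within $(2+\log n)/(T+t)$ of the best payoff against $Z(t)$. In the time $s=\log(1+t/T)$, we have $dZ/ds=x-Z$.

As this error tends to zero, all limits of such paths on bounded intervals solve best response dynamics. For large $T$, it follows by induction that $Z\in U$ at $s=0,L,2L,\dots$. Since the error vanishes as $s\to\infty$, uniform attraction then gives $Z\to q$.

Every convergent trajectory from $\Omega$ therefore converges to $q$. By hypothesis, these trajectories have positive measure. For some integer time, a subset of positive measure has been carried into $U$. The flow is a diffeomorphism of the interior of the simplex, so the image has positive measure. From every point of that image, both rules converge to $q$.

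(b) Let $p$ be linearly stable with at most three actions in its support. Unused actions are strictly inferior near $p$. The vector $v$ of payoff differences within the support maps a neighborhood of $p$ submersively onto a neighborhood of zero.

It suffices to find an open cone of vectors $v$ from which a cumulative best response path, using only actions in the support, reaches $v=0$ in time $O(\|v\|)$. From states near $p$, this path never makes an unused action optimal, and it can continue with velocity $p$. The two rules then converge to $p$ from a common open set.

With one action there is nothing to prove. With two, stability means that each action gains when the other is played, which closes the gap.

With three, restrict $A$ to the support and shift columns so that $a_{ii}=0$. The Jacobian has trace $-p\cdot Ap$, so $Ap>0$. Let $C$ be the matrix of the bilinear form $\xi\cdot A\xi'$ in the basis $e_2-e_1,\ e_3-e_1$. The Jacobian is $C$ multiplied by a positive definite matrix, so $\det C>0$.

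Suppose first that two opposite entries are positive, say $a_{12},a_{21}>0$. Then $C_{11}<0$. Start with actions 1 and 2 nearly tied and well ahead of action 3. They soon tie, and the mixture $w$ that equalizes their payoffs maintains the tie. Solving $(e_2-e_1)\cdot A(p-w)=0$ gives
$$(e_3-e_1)\cdot Aw=-p_3\det C/C_{11}>0.$$
So action 3 catches up, as required.

Otherwise, since every row has a positive entry, we can label the actions so that $a_{i+1,i}>0\ge a_{i-1,i}$. Because $Ap>0$, a row permutation of $A$ is a nonsingular M-matrix. Hence some probability vector $w$ satisfies $w^{\top}A>0$. Play the best action $i$ until $i+1$ catches up, then switch, and continue in this way. The highest payoff stays constant, while $w\cdot\pi$ rises at a rate bounded away from zero and cannot exceed it. Within time $O(\|v\|)$, the path therefore reaches a triple tie or its switching times accumulate at one. ∎

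## 4 Broader Classes of Dynamics and Games

Under best response dynamics, the exceptional paths in Proposition 2 keep the conformists exactly indifferent. Players who revise in discrete steps cannot do that. A *fictitious play sequence* (Brown, 1951) is any sequence $X(k+1)=X(k)+e_{i_k}$ in which $i_k$ is a pure best response to $X(k)$. We allow any nonzero prior $X(0)\ge0$ and any way of breaking ties.

**Theorem 3** *In the games constructed for Theorem 1, every fictitious play sequence eventually plays only the outside option.*

The proof rests on a discrete counterpart of Proposition 2.

**Lemma 6** *No fictitious play sequence of the core game remains in $\mathcal R$ forever.*

**Proof** Suppose that one does. Each step lowers $V_\nu$ by $N$ for the group that is played, and otherwise changes each $V_\nu$ by at most 13.

Every group is played at some time. If one were not, comparison with its payoff would limit each of the other groups to $26k/N+O(1)$ plays in the first $k$ steps, which is too few.

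After a play of group $\nu$, no other group is played three times before $\nu$ is played again. To see this, consider the first violation, by a group $\nu'$. At most seven steps have elapsed, counting the play of $\nu$. Before those steps $V_{\nu'}-V_\nu\le0$, and they have changed this difference by at most $N-2N+7\cdot26<0$. So $\nu'$ contains no best response, a contradiction. In particular, each group is eventually played at least once in every seven steps.

A play of the conformists moves $D_2$ away from zero by at least $3-\delta$. Before their next play, it moves back by at most $2+6\delta$. So they always play the same action, say 3.

From one of their plays to the next, $D_1$ changes by at most $-12+2a+7\delta<-5$. Eventually the balancers play only action 2. From one play of the balancers to the next, $\pi_6-\pi_7$ then rises by at least $10-7-14\delta>0$, while $\pi_5-\pi_7$ falls. Eventually action 6 is played at least once in every seven steps, so the sequence leaves $\mathcal R$. ∎

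**Proof of Theorem 3** Suppose actions other than 0 are played infinitely often. Deleting the plays of 0, and starting after the first remaining play, gives a fictitious play sequence of the core game. By Lemma 6 it leaves $\mathcal R$. By (12), action 0 is the unique best response from then on, a contradiction. ∎

Since $p$ lies in the open set $\{\ell>0\}$, Proposition 1 and Lemma 6 also give a conclusion that needs no outside option.

**Corollary 1** *There is a nonempty open set of $10\times10$ symmetric games in which one equilibrium attracts almost every replicator trajectory and is the limit of no fictitious play sequence.*

We can also return to the setting of Golman and Page, where best responders select a strict equilibrium. Payoffs now stay bounded, and the basin of that equilibrium has full measure before any limit is taken.

**Corollary 2** *In a game constructed for Theorem 1, raise the payoff of action 0 against itself to $\beta>0$. Then $e_0$ is strict. It attracts every fictitious play sequence, and all best response solutions from almost every state. As $\beta\to0$, the measure of the basin of $p$ under replicator dynamics tends to one.*

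**Proof** The payoff of action 0 is now nonnegative, and all other payoffs are unchanged. The proofs of Theorem 1(b) and Theorem 3 apply as written. The point $p$ remains a sink, with a neighborhood that it attracts for all small $\beta$. By continuous dependence, each state attracted to $p$ at $\beta=0$ is attracted to it for all sufficiently small $\beta$. Fatou's lemma completes the proof. ∎

## 5 Discussion

Two standard learning rules can both converge, to isolated equilibria, and agree with probability zero. This holds for every absolutely continuous distribution of initial states, so it does not depend on where we believe play begins. Imitators learn to participate and earn a positive payoff. Best responders learn to stay out.

Golman and Page traced vanishing overlap to misleading initial incentives, and they noted that their constructions required some payoffs to grow without bound. Exact disagreement occurs in a fixed game, which can be taken to have integer payoffs, and it has a different source. Replicator dynamics responds to the size of payoff differences and can therefore maintain a balance that best responders upset. The link between the two rules is still present, and it is the reason the construction needs a repair phase. Far from balance, replicator dynamics behaves like best response dynamics, so it has to be brought back to the region where the rules differ.

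Our construction has limits. Its payoffs differ widely in magnitude, and we have not computed admissible values of the small constants. We do not claim that eleven actions are necessary; Theorem 2 shows only that a linearly stable limit requires at least four. Finally, the result is robust within the class of optional games, whose extensive form creates a tie at $e_0$. Theorem 2 rules out replacing $e_0$ with an asymptotically stable equilibrium. Whether both rules can converge almost everywhere with zero overlap on an open set of unrestricted payoff matrices remains open.
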